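# A One-Move Proof of the Double Expansion Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorelick, Li and Veksler bounded the local minima of double expansion for segmentation energies with a nonnegative appearance term and a boundary term that forbids objects to touch. If an optimal labeling uses $k\ge 1$ foreground labels, every local minimum of finite energy is within a factor $k$ of the optimum. We give a short, self-contained proof that tests local minimality against a single move. For the same energies, we show that one pass over all $m$ foreground labels, from any labeling of finite energy, achieves a factor $m$. We also show that the factor $k$ is tight when boundary weights may be non-uniform.

## 1 Introduction

Multilabel segmentation energies are often minimized by move-making algorithms, whose guarantees bound the energy of a local minimum. The best known example is the factor two of expansion for the Potts model [1]. Gorelick, Li and Veksler [3] consider energies with an infinite penalty for touching objects, where this bound fails. They introduce *double expansion*, in which an object label and the background grow together. Their Theorem 3.1, proved in the supplement [4], concerns the energy without shape terms. It gives an approximation factor equal to the number $k$ of foreground labels in an optimal solution.

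We prove this theorem with one move. The standard argument for such bounds [1] builds a test move for every label, splits the energy into interior, boundary and exterior parts for each move, and adds the resulting inequalities while counting repeated boundary terms. Here it suffices to find the object of the optimal solution on which the local minimum pays the most. We copy that object and the background from the optimum. The other objects carry at most a $1-1/k$ fraction of the current energy, and all remaining terms together cost at most the optimum. No auxiliary lemma, submodularity property or graph construction is needed.

The ingredients are classical. Testing a local minimum against a partial copy of the optimum comes from [1]. Our move is its natural analogue for the moves of [3], and we claim no novelty for it. Dropping the heaviest of $k$ pieces to gain a factor $1-1/k$ is familiar from the multiway cut algorithm of [2]. Only the opening of [4] was available to us, so the comparison above is with the standard argument, and we have not made a line-by-line comparison with [4].

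Also related are [5, 6]. In [5] the progress made by individual moves is used to analyze local search for the truncated linear metric. In [6] the local minima of expansion for the Potts model are shown to be global minima of perturbed energies. Both works have finite pairwise penalties.

We also apply the main inequality of our proof to a single pass of the algorithm, and give an example in which the factor $k$ is approached.

## 2 Energy

We use the model of [3]. Let $\mathcal P$ be a finite set of pixels and let $\mathcal N$ be any set of ordered pairs of distinct pixels, such as a 4- or 8-neighborhood system. The labels are the background $0$ and the foreground labels $1,\dots,m$, with $m\ge1$. A labeling $\mathbf x=(x_p\mid p\in\mathcal P)$ has energy

$$
f(\mathbf x)=\sum_{p\in\mathcal P}u_p(x_p)+\sum_{(p,q)\in\mathcal N}v_{pq}(x_p,x_q). \tag{1}
$$

This is the energy $f^a+f^r$ of [3]. The appearance costs there are negative logarithms of probabilities. We allow arbitrary $u_p(l)\in[0,\infty]$, which also covers hard constraints from user scribbles. For finite weights $w_{pq}>0$, the boundary costs are

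$$
v_{pq}(a,b)=\begin{cases}
0 & \text{if } a=b,\\
w_{pq} & \text{if exactly one of } a,b \text{ is } 0,\\
\infty & \text{otherwise.}
\end{cases} \tag{2}
$$

A *term* is a single summand $u_p$ or $v_{pq}$ of (1).

## 3 Optimization

**Double Expansion Moves:** A labeling $\mathbf z$ is a *double $\alpha$-expansion* of $\mathbf x$ if $z_p\in\{x_p,\alpha,0\}$ for every pixel $p$. A labeling is a *local minimum* if no such move, for any $\alpha$, lowers its energy.

**Optimality Bound:** By (2), a pair with a background pixel costs at most $w_{pq}$, whatever the other label is. Once a move copies the background of an optimal solution, the optimal objects can therefore be treated separately at no extra boundary cost. The move can repair one of them, and we pick the most expensive.

**Theorem 3.1** (Gorelick, Li and Veksler [3]). *Let $\hat{\mathbf x}$ be a local minimum of (1) with finite energy. Let $\mathbf x^*$ be a global minimum in which exactly $k\ge1$ foreground labels appear. Then $f(\hat{\mathbf x})\le k\,f(\mathbf x^*)$.*

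*Proof.* Let $\mathcal P_i=\{p: x^*_p=i\}$, and let $f_i$ be the sum of the terms whose pixels all lie in $\mathcal P_i$. Terms are nonnegative and no term belongs to two of the $f_i$, so $\sum_{i\ne0}f_i(\hat{\mathbf x})\le f(\hat{\mathbf x})$. At most $k$ of these summands are nonzero. Choosing $\alpha\neq 0$ to index the largest gives

$$
\sum_{i\ne0,\alpha}f_i(\hat{\mathbf x})\le\Big(1-\frac1k\Big)f(\hat{\mathbf x}). \tag{3}
$$

Let $\mathbf z$ equal $\mathbf x^*$ on $\mathcal P_0\cup\mathcal P_\alpha$ and $\hat{\mathbf x}$ elsewhere. This is a double $\alpha$-expansion of $\hat{\mathbf x}$. We claim that

$$
f(\mathbf z)\le f(\mathbf x^*)+\sum_{i\ne0,\alpha}f_i(\mathbf z). \tag{4}
$$

It suffices to check that each term not counted in the sum costs no more under $\mathbf z$ than under $\mathbf x^*$. For a term inside $\mathcal P_0$ or $\mathcal P_\alpha$, the two costs are equal. Any other such term is a pair with $x^*_p\ne x^*_q$. Since $f(\mathbf x^*)$ is finite, one pixel of the pair lies in $\mathcal P_0$ and $\mathbf x^*$ pays $w_{pq}$. That pixel is background in $\mathbf z$ too, so $\mathbf z$ pays at most $w_{pq}$. This proves (4).

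Finally, $f_i(\mathbf z)=f_i(\hat{\mathbf x})$ for $i\ne0,\alpha$. Local minimality, (4) and (3) give

$$
f(\hat{\mathbf x})\le f(\mathbf z)\le f(\mathbf x^*)+\Big(1-\frac1k\Big)f(\hat{\mathbf x}),
$$

which rearranges to $f(\hat{\mathbf x})\le k\,f(\mathbf x^*)$. ∎

**The Assumptions:** We have written out three conditions that are implicit in the statement in [3]. The bound is false without any one of them.

- *At least one foreground label.* For $k=0$ the bound would read $f(\hat{\mathbf x})\le0$, which fails whenever the optimum is positive. In this case $\mathbf x^*$ is itself a move from $\hat{\mathbf x}$, so $f(\hat{\mathbf x})=f(\mathbf x^*)$.
- *Nonnegative costs.* If $f(\mathbf x^*)<0$ and $k\ge2$, even $\hat{\mathbf x}=\mathbf x^*$ violates the bound.
- *Finite energy.* This is automatic if all $u_p(0)$ are finite, since the all-background labeling is always a move. It also holds whenever the algorithm starts at finite energy. However, if two non-adjacent pixels are hard constrained to labels $1$ and $2$, then the all-background labeling and all moves from it have infinite energy, while the optimum can be finite.

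## 4 Applications

The two results below are not needed for Theorem 3.1.

**One Pass:** In the experiments of [3], a single pass over the labels was enough for convergence. Inequality (4) gives a guarantee after one pass even without convergence. Its proof used only that $\mathbf z$ agrees with $\mathbf x^*$ on $\mathcal P_0\cup\mathcal P_\alpha$. Hence it holds for every foreground label $\alpha$ and every such $\mathbf z$.

**Theorem 4.1.** *Start from any labeling for which (1) is finite, and make one optimal double expansion move for each of the $m$ foreground labels, in any order. The result has energy at most $m\,f(\mathbf x^*)$, where $\mathbf x^*$ is a global minimum.*

*Proof.* Rename the labels so that the order is $1,\dots,m$. Let $\mathbf x^t$ be the labeling after $t$ moves. The energy never increases, so it stays finite. With $\mathcal P_i$ and $f_i$ as before, put

$$
a_t=\sum_{1\le i\le t}f_i(\mathbf x^t),\qquad b_t=\sum_{t<i\le m}f_i(\mathbf x^t).
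$$

Fix $1\le t\le m$, and define

$$
z_p=\begin{cases}
x^*_p & \text{if } x^*_p\in\{0,t\},\\
x^{t-1}_p & \text{if } 0<x^*_p<t,\\
x^t_p & \text{if } x^*_p>t.
\end{cases}
$$

In each case $z_p\in\{x^{t-1}_p,t,0\}$, so $\mathbf z$ is a double $t$-expansion of $\mathbf x^{t-1}$. Since $\mathbf x^t$ is an optimal one, (4) with $\alpha=t$ gives

$$
a_t+b_t\le f(\mathbf x^t)\le f(\mathbf z)\le f(\mathbf x^*)+a_{t-1}+b_t. \tag{5}
$$

Cancelling $b_t$ and using $a_0=0$, we get $a_t\le t\,f(\mathbf x^*)$ by induction. As $b_m=0$, inequality (5) for $t=m$ now yields $f(\mathbf x^m)\le f(\mathbf x^*)+a_{m-1}\le m\,f(\mathbf x^*)$. ∎

If every foreground label has a hard-constrained scribble, then $k=m$. One pass then achieves the factor of Theorem 3.1.

**Tightness:** Inequality (3) is an equality when the optimal objects share all of the current energy equally. This suggests the following example.

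**Proposition 4.2.** *For every $k\ge2$ and $0<\varepsilon<1$, there is an energy (1) on a 4- or 8-connected grid, with $m=k+1$ and non-uniform weights, that has a local minimum of energy $k$ and a unique global minimum of energy $1+\varepsilon$. The global minimum uses exactly $k$ foreground labels.*

*Proof.* Take a grid with two rows and $2k-1$ columns. Let $p_1,\dots,p_k$ be the top pixels of the odd columns, and let $B$ be the set of remaining pixels. Then $B$ is connected, each $p_i$ has a neighbor in $B$, and no two of the $p_i$ are neighbors. Write $\gamma=k+1$ and set

$$
u_{p_i}(i)=0,\quad u_{p_i}(\gamma)=1,\qquad u_p(\gamma)=0,\quad u_p(0)=1/|B|\quad\text{for } p\in B.
$$

All other appearance costs, and all weights inside $B$, equal $k+1$. The remaining weights are positive and sum to $\varepsilon$. The constant labeling $\hat{\mathbf x}\equiv\gamma$ has energy $k$.

Consider any labeling $\mathbf x\ne\hat{\mathbf x}$ with $f(\mathbf x)\le k$. It gives each $p_i$ the label $i$ or $\gamma$, and it is constant on $B$ with value $0$ or $\gamma$. By (2), the value $\gamma$ would force $\mathbf x=\hat{\mathbf x}$. So $B$ is background, and

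$$
f(\mathbf x)=1+\varepsilon+|\{i: x_{p_i}=\gamma\}|. \tag{6}
$$

The unique optimum therefore labels $B$ with $0$ and each $p_i$ with $i$, at energy $1+\varepsilon$. If $\mathbf x$ were a double expansion of $\hat{\mathbf x}$, at most one $p_i$ could have label $i$. Then (6) would give $f(\mathbf x)\ge k+\varepsilon$, a contradiction. Hence $\hat{\mathbf x}$ is a local minimum. ∎

## 5 Conclusions

The double expansion bound follows from one move, which restores the optimal background and the optimal object on which the current labeling pays the most. The same comparison bounds the energy after one pass, and the factor $k$ cannot be improved for general weights. Like the original theorem, these results concern the appearance and boundary terms only. Shape terms can join pixels of different optimal objects, and our proof of (4) does not cover them.
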